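\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Random Access G-Networks with Any Number of Users: Exact Capacity Region and Near-Optimal Delay under Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random access G-network is a buffered slotted ALOHA system in which signals delete packets or move them between users, silencing the channel for that slot. Its stability region is known for two users. We determine what such a network can carry for any number of users, assuming independent Bernoulli arrivals with rates $\lambda_k$. Without deletions, some choice of transmission and triggering probabilities is stable if and only if
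\[
\sum_k\lambda_k<\max_h\prod_{k\ne h}(1-\lambda_k).
\]
The whole region is attained by moving all traffic to the busiest user. For equal rates, the total capacity tends to $0.567\ldots$, the root of $\Lambda=e^{-\Lambda}$, as the number of users grows. We also find the exact condition when deletion probabilities $d_k\le\lambda_k$ are imposed, and show that deletions never take the delivered rates outside the closure of the region above. In every stable network the stationary queue lengths split off a vector of independent geometric variables. This gives a product form for the optimal network, and shows that its mean delay is within $2.62$ slots of that of the best network without deletions, for every number of users and every load in the region.
\end{abstract}

\section{Introduction}
Dimitriou and Pappas \cite{DP} added the signals of G-networks to buffered slotted ALOHA. In their random access G-network (RAG network), a negative signal destroys a packet and represents an attack or a fault. A triggering signal hands a packet to another user and represents load balancing. Either kind costs the slot in which it acts. For two users they found the stability region for given parameters, computed its closure over the transmission probabilities numerically, and analysed the queue lengths of the symmetrical system.

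The question behind the model is how much signals can change the performance of a shared channel. Which arrival rates can be carried if the triggers are chosen well, and with what delay? For more than two users, computing the region of each network and then optimizing looks hopeless, since no explicit formula for that region is known even when there are no signals. We show that for independent Bernoulli arrivals the optimum can be found directly, for every number of users.

\subsection{Related Work}
\paragraph{G-Networks:} Negative customers and triggered movement are due to Gelenbe \cite{G91,G93}. His networks have a separate server at each node and a product-form stationary law. In a RAG network all nodes share one collision channel, so that theory does not apply. The closest work to ours is \cite{DP}, whose model we extend from two users to $N$.

\paragraph{Stability and Delay in Random Access Networks:} The stability region of ALOHA is explicit for two users and for identical users \cite{TM,RE}. In general there are bounds \cite{RE,LE}, a criterion involving unknown stationary probabilities \cite{Sz}, and asymptotic results for many users \cite{BMP}. The union of the regions over all transmission probabilities was found by Anantharam \cite{An} for one correlated arrival law; see \cite{XWW} for the history of that problem. The mean delay of two identical users was computed in \cite{SS}.

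The constant $0.567\ldots$ appears in the work of Kelly \cite{Ke} and Kelly and MacPhee \cite{KM} as an upper bound for acknowledgement-based protocols with infinitely many users and no queues. In that setting no backoff protocol is stable at any positive rate \cite{GL}. The bound does not carry over to finitely many users with queues, for whom polynomial backoff is stable at every total rate below one \cite{HLR}.

\paragraph{Methods:} We build on Burke's output theorem \cite{Bu} in discrete time \cite{HB}. We also use the observation from decentralized control that subsystems coupled only through their actions are independent given those actions \cite[Proposition 2]{Ma}. Our decomposition is an intertwining in the sense of \cite{RP}, and is a multi-queue relative of the decomposition of Fuhrmann and Cooper \cite{FC}. The delay bound starts from Kingman's second-moment identity \cite{Ki}. We prove the versions of these facts that we need.

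\subsection{Contributions}
Arrivals are independent and Bernoulli, except in Appendix \ref{app}. As in \cite{DP}, signals that occur in the same slot all take effect.

\subsubsection{Stability and Stable Throughput Analysis}
Theorem \ref{stab} gives a necessary and sufficient condition for the existence of stabilizing transmission and triggering probabilities. It holds for every $N$ and any prescribed deletion probabilities $d_k\le\lambda_k$. The best use of triggers turns out to be the opposite of balancing: one user, the \emph{hub}, collects all surviving packets and is the only one to transmit.

Theorem \ref{thr} bounds the delivered rates of every network, stable or not, with arbitrary deletions. It also covers users whose activity increases with their own backlog, and routing that adapts to the activity history.

The main step is Lemma \ref{floor}. From a suitable initial law, an observer who sees who was active in every past slot regards the users as independent, and always assigns user $k$ a probability at least $\lambda_k$ of being active next, provided that user is not overloaded. This replaces the unknown stationary distribution by an optimization over the vertices of a box.

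\subsubsection{Queueing Analysis}
Theorem \ref{dec} extracts an explicit product factor from the generating function of every stable RAG network. For hub networks without deletions, the remaining factor is explicit too, and the queues are independent (Theorem \ref{exact}). Theorem \ref{delay} shows that no choice of fixed transmission and triggering probabilities without deletions improves the mean delay of the best hub network by as much as $2.62$ slots.

Section \ref{model} defines the model and Section \ref{regions} derives the two regions. Sections \ref{gf} to \ref{mean} contain the queueing analysis. Section \ref{num} evaluates the formulas and Section \ref{con} concludes. Appendix \ref{app} gives bounds for batch arrivals.

\section{The Mathematical Model}\label{model}
There are $N\ge2$ users with infinite buffers. We write $\bar a=1-a$. Just before slot $n$, user $k$ receives $A_{k,n}$ new packets. The $A_{k,n}$ are independent Bernoulli variables with means $\lambda_k\in[0,1)$, and $\Lambda=\sum_k\lambda_k$. Let $Y_{k,n}$ be the backlog before this arrival, and let $Q_{k,n}=Y_{k,n}+A_{k,n}$ be the queue length at the start of the slot. In each slot the following happens, with all choices independent.
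\begin{itemize}
\item A signal is generated at user $k$ with probability $s_k$. It takes effect only if $Q_{k,n}>0$. It then deletes one packet with probability $l_k^-$, or moves one packet to user $j\ne k$ with probability $l_{kj}^+$, where $l_k^-+\sum_jl_{kj}^+=1$.
\item If any signal takes effect, nobody transmits. Otherwise each nonempty user $k$ transmits with probability $\alpha_k$, and a packet is delivered if exactly one user transmits. Collided packets stay where they are.
\end{itemize}
For $N=2$ these are the dynamics of \cite{DP}. Put
\[
d_k=s_kl_k^-,\qquad \beta_k=s_k+\bar s_k\alpha_k,
\]
and assume $\beta_k>0$. We call $d_k$ the \emph{deletion probability}. The network is \emph{lossless} if every $d_k$ is zero.

The following equivalent description is more convenient. A nonempty user $k$ is \emph{active} with probability $\beta_k$, and we then set $X_{k,n}=1$. Otherwise $X_{k,n}=0$. Independently, every user draws a \emph{mark}: ``delete'', ``move to $j$'' or ``transmit'', with probabilities $d_k/\beta_k$, $s_kl_{kj}^+/\beta_k$ and $\bar s_k\alpha_k/\beta_k$. Each active user takes one packet out of its buffer and follows its mark. A packet marked ``transmit'' is delivered if no other user is active, and is put back otherwise. Let $\omega_n$ be the vector of marks, and let $U_{k,n}$ count the packets put back or moved into buffer $k$. In vector notation,
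\begin{equation}\label{rec}
Q_n=Y_n+A_n,\qquad Y_{n+1}=Q_n-X_n+U_n,
\end{equation}
where $U_n=U(X_n,\omega_n)$ for a fixed function $U$.

Some results hold for a larger class. A \emph{generalized system} is a process of the form \eqref{rec} with the following two properties.
\begin{itemize}
\item Given the past and $Q_n$, the users are active independently, with probabilities $\beta_k(Q_{k,n})$, where $0=\beta_k(0)<\beta_k(1)\le\beta_k(2)\le\cdots\le1$.
\item $U_n\in\mathbb Z_+^N$ is a function of $(X_i,\omega_i)_{i\le n}$. Here $(\omega_i)$ is an i.i.d.\ sequence, independent of $Y_0$, the arrivals and the coins that decide activity.
\end{itemize}
We write $\beta_k(\infty)=\lim_y\beta_k(y)$. A \emph{queue-aware network} is a generalized system in which packets follow marks as above, but the marks may be any functions of $(X_i,\omega_i)_{i\le n}$. The marks may not otherwise depend on the queue lengths. The unqualified word ``network'' always means a RAG network with fixed parameters.

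\section{Stability Conditions and Stable Throughput Region}\label{regions}
\begin{definition}
A network is \emph{stable} if the empty state is positive recurrent for the chain $(Q_n)$, or equivalently for $(Y_n)$.
\end{definition}
The empty state is aperiodic because $\lambda_k<1$ for all $k$. Stationary laws always refer to its communicating class. We shall use a standard fact, proved by truncation: if $V$ and $V'$ have the same law and $V'-V$ is integrable, then $\E(V'-V)=0$. Applied to \eqref{rec} in a stable network, it gives
\begin{equation}\label{lb}
\lambda_k\le\E X_{k,n}=\beta_k\Pr(Q_{k,n}>0)<\beta_k .
\end{equation}

For $p\in[0,1]^N$ define
\[
C_k(p)=\prod_{j\ne k}\bar p_j,\qquad C(p)=\max_kC_k(p),\qquad P(p)=\sum_kp_kC_k(p).
\]
Let $\E_p$ denote expectation when $X_1,\dots,X_N$ are independent Bernoulli variables with means $p_k$, independent of $\omega$. Thus $P(p)$ is the probability that exactly one $X_k$ equals $1$.

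The first lemma yields all the outer bounds of this section.

\begin{lemma}\label{floor}
In a generalized system, let $0\le q_k\le\lambda_k$ and $q_k<\beta_k(\infty)$ for all $k$. For every bounded measurable function $v$ and every initial backlog $Y_0$, almost surely
\begin{equation}\label{avg}
\limsup_{n\to\infty}\frac1n\sum_{i<n}v(X_i,\omega_i)\le
\max\{\E_pv(X,\omega):\ q_k\le p_k\le\beta_k(\infty)\text{ for all }k\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one user.} Drop the index $k$, and put $b_y=\beta(y)$ and $r=q/\bar q$. Call a finite measure $\mu$ on $\mathbb Z_+$ \emph{admissible} if
\begin{equation}\label{adm}
b_y\,\mu(y)\ge r\,\bar b_y\,\mu(y-1)\qquad(y\ge0),
\end{equation}
where $\mu(-1)=0$. Let $Y$ have an admissible law $\mu$. Then $Q=Y+A$ has law $\nu(y)=\bar\lambda\mu(y)+\lambda\mu(y-1)$. Define $\mu_i(y)=\Pr(X=i,\ Q-X=y)$, so that
\[
\mu_0(y)=\bar b_y\,\nu(y),\qquad \mu_1(y)=b_{y+1}\,\nu(y+1).
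\]
The function $c(b)=r\bar\lambda\bar b+\lambda b$ is nondecreasing, because $q\le\lambda$ means $r\bar\lambda\le\lambda$. Using \eqref{adm} at $y+1$, then $b_{y+1}\ge b_y$, and then \eqref{adm} at $y$, we get
\begin{equation}\label{key}
\mu_1(y)\ge c(b_{y+1})\mu(y)\ge c(b_y)\mu(y)\ge r\mu_0(y).
\end{equation}
Summing over $y$ gives $\Pr(X=1)\ge r\Pr(X=0)$, that is, $\Pr(X=1)\ge q$.

For $y\ge1$ we have $b_y\mu_0(y)=\bar b_y\mu_1(y-1)$. Together with \eqref{key}, this gives
\[
b_y\mu_0(y)\ge r\bar b_y\mu_0(y-1),\qquad
b_y\mu_1(y)\ge rb_y\mu_0(y)=r\bar b_y\mu_1(y-1).
\]
So $\mu_0$ and $\mu_1$ are admissible. Adding one packet also preserves admissibility, since for $y\ge1$
\[
b_y\mu(y-1)\ge b_{y-1}\mu(y-1)\ge r\bar b_{y-1}\mu(y-2)\ge r\bar b_y\mu(y-2).
\]
Finally, an admissible law with full support exists. Take $\mu(y)/\mu(y-1)=\max\{1/2,\ r\bar b_y/b_y\}$ for $y\ge1$. These ratios have a limit below $1$, because $q<\beta(\infty)$, so $\mu$ can be normalized.

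\emph{Step 2: all users.} Start with independent $Y_{k,0}$ whose laws are admissible and have full support. Let $\mathcal F_n=\sigma(X_i,\omega_i:i<n)$. We claim that, given $\mathcal F_n$, the $Y_{k,n}$ are independent and have admissible laws.

Suppose this holds at time $n$. The arrivals and activity coins of slot $n$ are fresh and independent across users. Hence the $N$ pairs $(X_{k,n},Q_{k,n}-X_{k,n})$ are independent given $\mathcal F_n$. Conditioning further on $X_n$ and $\omega_n$ leaves their second components independent, and by Step 1 their laws are admissible. Under this conditioning $U_n$ is a constant nonnegative vector. Adding it preserves both properties, which proves the claim.

It follows that, given $\mathcal F_n$, the $X_{k,n}$ are independent Bernoulli variables with means in $[q_k,\beta_k(\infty)]$. So $\E[v(X_n,\omega_n)\mid\mathcal F_n]$ is at most the right side of \eqref{avg}. The strong law for bounded martingale differences now gives \eqref{avg} for our random initial backlog. Every value of $Y_0$ has positive probability, so \eqref{avg} holds almost surely from each of them.
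\end{proof}

The second lemma yields the inner bounds. A \emph{hub network} with hub $h$ has $\alpha_h=1$ and no triggering signals at $h$. Every other user $k$ is a \emph{feeder}: it has $\alpha_k=0$ and $s_k>\lambda_k$, and all its triggers move packets to $h$.

\begin{lemma}\label{hub}
A hub network is stable if
\begin{equation}\label{hubc}
\lambda_h+\sum_{k\ne h}\lambda_k\Big(1-\frac{d_k}{s_k}\Big)<d_h+\bar d_h\,C_h(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The feeders are independent, positive recurrent, aperiodic single-server queues. By flow balance, feeder $k$ is active with stationary probability $\lambda_k$. The slots at whose start all feeders are empty divide time into i.i.d.\ cycles, whose length $\tau$ has finite mean.

Call a slot an \emph{opportunity} if a signal is generated at $h$ or no feeder is active. A nonempty hub loses one packet at each opportunity and none at other times. Let $I$ be the input to the hub in a cycle and $O$ the number of opportunities. By the renewal-reward theorem, $\E I/\E\tau$ and $\E O/\E\tau$ are the left and right sides of \eqref{hubc}.

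Suppose that the hub starts a cycle with $z$ packets. Its change over the cycle is at most $I+\tau$ in absolute value, and equals $I-O$ if $z\ge\tau$. By dominated convergence, the mean change tends to $\E(I-O)<0$ as $z\to\infty$. From every $z$, a run of slots without arrivals leads to $0$. Foster's criterion shows that $0$ is positive recurrent for the hub observed at the starts of cycles. By Wald's identity, the mean return time in slots is finite as well.
\end{proof}

\begin{theorem}[Stability Region]\label{stab}
Let $0\le d_k\le\lambda_k<1$ for all $k$. A stable network with Bernoulli arrival rates $\lambda_k$ and deletion probabilities $d_k$ exists if and only if
\begin{equation}\label{main}
\sum_k(\lambda_k-d_k)<\max_h\ \bar d_h\prod_{k\ne h}\bar\lambda_k .
\end{equation}
In particular, the union of the stability regions of all lossless networks is
\[
\mathcal R=\{\lambda\in[0,1)^N:\ \Lambda<C(\lambda)\}.
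\]
For $\lambda\in\mathcal R$, every lossless hub network whose hub has the largest arrival rate is stable.
\end{theorem}

\begin{proof}
Suppose that \eqref{main} holds, and let $h$ attain the maximum. Take the hub network with $s_h=d_h$ and with $l_k^-=d_k/s_k$ at the feeders. As each feeder's $s_k$ decreases to $\lambda_k$, the left side of \eqref{hubc} tends to $\lambda_h+\sum_{k\ne h}(\lambda_k-d_k)$. So \eqref{hubc} holds for suitable $s_k$. If $d=0$, it holds for all $s_k>\lambda_k$, and $C_h(\lambda)$ is largest when $\lambda_h$ is largest.

Conversely, suppose that a network is stable and \eqref{main} fails. Put
\[
\Lambda_d=\sum_k(\lambda_k-d_k),\qquad \Phi(p)=\sum_k(p_k-d_k)C_k(p).
\]
The right side of \eqref{main} is positive, so $\lambda_k>d_k$ for some $k$. For this $k$ we have $C_k(\lambda)<1$. Otherwise all other rates would vanish, and $\Lambda_d=\lambda_k-d_k<\bar d_k$ would give \eqref{main}. Therefore $\Phi(\lambda)<\Lambda_d$, and we can choose $\kappa>0$ such that
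\[
\Psi(p)=\Phi(p)+\kappa\prod_k\bar p_k
\]
satisfies $\Psi(\lambda)=\Lambda_d$.

The function $\Psi$ is affine in each coordinate, so its maximum on $\prod_k[\lambda_k,1]$ is attained at a vertex. Its value is $\Lambda_d$ at the vertex $\lambda$. It is $\bar d_hC_h(\lambda)\le\Lambda_d$ if only coordinate $h$ equals $1$, and it is $0$ if two or more coordinates equal $1$. Hence $\Psi\le\Lambda_d$ on the box.

Let $v$ be the number of packets deleted or delivered in a slot, plus $\kappa\one_{\{X=0\}}$. For $\lambda_k\le p_k\le\beta_k$, put $\delta_k=p_kd_k/\beta_k\le d_k$. Under $\E_p$, user $k$ deletes a packet with probability $\delta_k$, and delivers one with probability at most $(p_k-\delta_k)C_k(p)$. The sum of these two expressions is nondecreasing in $\delta_k$, so
\[
\E_pv\le\sum_kd_k+\Psi(p)\le\Lambda .
\]
By \eqref{lb}, Lemma \ref{floor} applies with $q=\lambda$. Thus the long-run average of $v$ is at most $\Lambda$. But in a stable network started empty, packets leave at rate $\Lambda$, and the network is empty in a positive fraction of slots. So that average exceeds $\Lambda$, a contradiction.
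\end{proof}

With deletions, arrival rates overstate what the destination receives. Define the \emph{throughput} of source $k$, under any order of service within the buffers, by
\[
\theta_k=\liminf_{n\to\infty}\frac1n\,\#\{\text{packets that entered at $k$ and were delivered before slot }n\}.
\]
This counts deliveries only. The service probability in \cite{DP} also counts transfers.

\begin{theorem}[Stable Throughput Region]\label{thr}
In every queue-aware network with independent Bernoulli arrivals, with or without deletions and from any initial backlog, almost surely
\[
\theta\in\mathcal T:=\Big\{\theta\in[0,1]^N:\ \sum_k\theta_k\le C(\theta)\Big\}.
\]
The set $\mathcal T$ is the closure of $\mathcal R$, and every point of $\mathcal R$ is the throughput vector of a stable lossless hub network.
\end{theorem}

\begin{proof}
A delivery requires exactly one active user. Apply Lemma \ref{floor} to the indicator of this event, whose mean under $\E_p$ is $P(p)$. The vertex argument gives $P(p)\le\max\{P(q),C(q)\}$ on $\prod_k[q_k,1]$. Hence, for each $q$ allowed in the lemma, almost surely
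\begin{equation}\label{tq}
\sum_k\theta_k\le\max\{P(q),C(q)\}.
\end{equation}
Take a countable dense set of such $q$ and use continuity. Almost surely, \eqref{tq} then holds simultaneously for all $q$ with $0\le q_k\le\min\{\lambda_k,\beta_k(\infty)\}$.

A packet counted in $\theta_k$ arrived at $k$, and left that buffer in a slot in which $k$ was active. By the strong law, $\theta_k\le\min\{\lambda_k,\beta_k(\infty)\}$, so we may take $q=\theta$. If two coordinates of $\theta$ are positive, then $P(\theta)<\sum_k\theta_k$, and \eqref{tq} gives $\theta\in\mathcal T$. Otherwise $C(\theta)=1$ and the claim is trivial.

The set $\mathcal T$ is closed and contains $\mathcal R$, and $c\theta\in\mathcal R$ whenever $\theta\in\mathcal T$ and $0\le c<1$. So $\mathcal T$ is the closure of $\mathcal R$. Finally, a stable lossless network started empty has $\theta=\lambda$, and Theorem \ref{stab} supplies such a hub network for each $\lambda\in\mathcal R$.
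\end{proof}

\begin{remark}
For two users, $\mathcal R$ is given by $\lambda_1+\lambda_2+\min\{\lambda_1,\lambda_2\}<1$. For $N$ equal rates, the condition is $\Lambda<(1-\Lambda/N)^{N-1}$. As $N\to\infty$, its threshold tends to the root $\Omega=0.5671\ldots$ of $\Lambda=e^{-\Lambda}$. Adding users with $\lambda_k=0$ leaves $C(\lambda)$ unchanged, so dedicated relays do not enlarge the region.
\end{remark}

\begin{remark}
The restriction on how users become active is needed. Theorem \ref{thr} fails for users whose activity may depend on their own collision counts \cite{HLR}.
\end{remark}

\section{The Generating Function and Preliminary Analysis}\label{gf}
For networks with fixed parameters, the inequality behind Lemma \ref{floor} has an exact counterpart. Assume $\lambda_k<\beta_k$ for all $k$. Let $G_1,\dots,G_N$ be independent, with
\[
\Pr(G_k=y)=\bar\rho_k\rho_k^y\quad(y\ge0),\qquad
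\rho_k=\frac{\lambda_k\bar\beta_k}{\beta_k\bar\lambda_k},\qquad
g_k:=\E G_k=\frac{\lambda_k\bar\beta_k}{\beta_k-\lambda_k}.
\]
Define the \emph{reduced chain} by
\[
R_{n+1}=R_n+A_n-X_n+U(X_n,\omega_n),
\]
with the following activity rule. If $R_{k,n}=0$, then $X_{k,n}=A_{k,n}$. If $R_{k,n}>0$, then $X_{k,n}$ is an independent Bernoulli variable with mean $\beta_k$. So the only change from \eqref{rec} is that a packet arriving at an empty user is acted on at once. In ALOHA this rule is called immediate first transmission.

\begin{theorem}[Decomposition]\label{dec}
Let the arrivals be Bernoulli with $\lambda_k<\beta_k$ for all $k$. The network is stable if and only if $0$ is positive recurrent for the reduced chain. In that case the stationary generating functions $\Pi$ of $Q_n$ and $\Pi_R$ of $R_n$ satisfy
\begin{equation}\label{fac}
\Pi(z_1,\dots,z_N)=\Pi_R(z_1,\dots,z_N)\prod_k\frac{(\bar\lambda_k+\lambda_kz_k)\bar\rho_k}{1-\rho_kz_k},\qquad |z_k|\le1.
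\end{equation}
In particular, $\E Q_k=\E R_k+\lambda_k+g_k$.
\end{theorem}

\begin{proof}
Fix $r\in\mathbb Z_+^N$. We compare one slot of the network started at $Y=r+G$ with one slot of the reduced chain started at $r$. For each user, consider the pair formed by its activity and its content just before $U$ is added.

If $r_k>0$, then in both systems $X_k$ has mean $\beta_k$ and is independent of $A_k$ and $G_k$. The two pairs are $(X_k,\,r_k+A_k-X_k+G_k)$ and $(X_k,\,r_k+A_k-X_k)$.

If $r_k=0$, the pair in the reduced chain is $(A_k,0)$. For the network, drop the index $k$ and let $\pi$ be the law of $G$. It satisfies $\beta\bar\lambda\pi(y+1)=\lambda\bar\beta\pi(y)$, and therefore
\begin{align*}
\Pr(X=1,\ Q-X=y)&=\beta[\bar\lambda\pi(y+1)+\lambda\pi(y)]=\lambda\pi(y)&&(y\ge0),\\
\Pr(X=0,\ Q-X=y)&=\bar\beta[\bar\lambda\pi(y)+\lambda\pi(y-1)]=\bar\lambda\pi(y)&&(y\ge1).
\end{align*}
Also $\Pr(X=0,\ Q-X=0)=\bar\lambda\pi(0)$. So the pair has the law of $(A_k,G_k)$. This is Burke's theorem for one slot.

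In both cases, the pair in the network is distributed as the pair in the reduced chain with an independent copy of $G_k$ added to its second component. The pairs are independent across users, and $U$ is the same function of $(X,\omega)$ in both systems. So after one slot, $Y$ again has the law of $R+G$, with $G$ independent of $R$. By induction, if $Y_0=G$ and $R_0=0$, then
\begin{equation}\label{int}
Y_n\overset{d}{=}R_n+G\quad\text{for all }n,\qquad\text{and so}\qquad
\Pr(Y_n=0)=\Pr(R_n=0)\prod_k\bar\rho_k .
\end{equation}

Every possible value of $G$ can be reached by $(Y_n)$ from $0$. Indeed, $G_k>0$ is possible only if $\lambda_k>0$ and $\beta_k<1$, and then the required packets may arrive while nobody is active. If the network is stable, $Y_n$ therefore converges in law to its stationary law. By \eqref{int}, $\Pr(R_n=0)$ has a positive limit, so $0$ is positive recurrent for the reduced chain.

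Conversely, suppose that $0$ is positive recurrent for the reduced chain. It is aperiodic, so by \eqref{int} $\Pr(Y_n=0)$ has a positive limit. This is impossible if $0$ is transient or null recurrent for $(Y_n)$.

Letting $n\to\infty$ in \eqref{int} and adding the independent arrivals gives \eqref{fac}.
\end{proof}

By \eqref{lb}, the theorem applies to every stable network, including ordinary ALOHA.

\section{The Hub Network: Exact Analysis}\label{ex}
Put
\[
a(z)=\prod_k(\bar\lambda_k+\lambda_kz),\qquad \sigma=\sum_{j<k}\lambda_j\lambda_k .
\]
For a stable lossless network with $\Lambda>0$, Little's law gives the mean delay as $D=\Lambda^{-1}\sum_k\E Q_k$.

\begin{theorem}[Product Form]\label{exact}
Consider a lossless hub network with Bernoulli arrivals and $0<\Lambda<C_h$, where $C_h=C_h(\lambda)$. Its stationary queue lengths are independent. Their generating function is \eqref{fac} with $\Pi_R(z_1,\dots,z_N)=V(z_h)$, where
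\begin{equation}\label{V}
V(z)=\frac{(C_h-\Lambda)(z-1)}{C_h(\bar\lambda_h+\lambda_hz)(z-1)-z(a(z)-1)}.
\end{equation}
For this hub, the mean delay is smallest when $s_k=1$ at every feeder, and it then equals
\begin{equation}\label{Dh}
D_h=1+\frac{\Lambda+\sigma-\lambda_hC_h}{\Lambda(C_h-\Lambda)}.
\end{equation}
\end{theorem}

\begin{proof}
The network is stable by Lemma \ref{hub}. No packet is ever put back or moved into a feeder. So in the reduced chain started at $0$, every feeder has $R_{k,n}=0$ and $X_{k,n}=A_{k,n}$ for all $n$. With $M_n=\sum_{k\ne h}A_{k,n}$, the hub satisfies
\[
R_{h,n+1}=(R_{h,n}+\xi_n)^+,\qquad \xi_n=A_{h,n}+M_n-\one_{\{M_n=0\}}\ge-1 .
\]
The $\xi_n$ are i.i.d., with
\[
\E\xi=\Lambda-C_h,\qquad \E z^\xi=a(z)-C_h(\bar\lambda_h+\lambda_hz)(1-z^{-1}).
\]
In stationarity the mean increment is zero, so $\Pr(R_h+\xi=-1)=C_h-\Lambda$. The generating function $V$ of $R_h$ thus satisfies
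\[
V(z)=V(z)\E z^\xi+(C_h-\Lambda)(1-z^{-1}),
\]
which gives \eqref{V}. Now \eqref{fac} is a product of functions of one variable each, which proves independence.

Since $(a(z)-1)/(z-1)=\Lambda+\sigma(z-1)+O((z-1)^2)$, we obtain
\[
V'(1)=\frac{\Lambda+\sigma-\lambda_hC_h}{C_h-\Lambda}.
\]
Finally, $\sum_k\E Q_k=V'(1)+\Lambda+\sum_kg_k$. Here $g_h=0$, and $g_k=0$ at a feeder with $s_k=1$.
\end{proof}

\section{The Optimal Delay: Mean-value Analysis}\label{mean}
A network can have the largest stability region and still have poor delay. The next theorem rules this out for the hub network, uniformly in the number of users and the load.

\begin{theorem}\label{delay}
Let the arrivals be Bernoulli with $\lambda\in\mathcal R$ and $\Lambda>0$. Let $\lambda_h$ be a largest rate, and put $x=\sum_{k\ne h}\lambda_k/\bar\lambda_k$. Then $x<1$, and the mean delay of every stable lossless network with these arrivals satisfies
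\[
D\ \ge\ D_h-\frac{x}{\Lambda(1-x)}\ >\ D_h-\frac{3+\sqrt5}{2}.
\]
\end{theorem}

\begin{proof}
Write $C_k$, $C$ and $P$ for their values at $\lambda$, so that $C=C_h$.

\emph{Step 1: elementary bounds.} We show that
\begin{equation}\label{el}
\lambda_h+x\le1,\qquad x\le\Lambda,\qquad x<\frac{\sqrt5-1}{2}.
\end{equation}
We have $\Lambda<C=\prod_{k\ne h}(1+\lambda_k/\bar\lambda_k)^{-1}\le1/(1+x)$. For $k\ne h$, the inequalities $2\lambda_k\le\Lambda<C\le\bar\lambda_k$ give $\lambda_k<1/3$. Hence $\Lambda-\lambda_h\ge2x/3$. It follows that $x(1+x)<3/2$, so $x<1$, and that
\[
\lambda_h+x\le\Lambda+\frac x3<\frac1{1+x}+\frac x3\le1 .
\]
Next, $x-(\Lambda-\lambda_h)=\sum_{k\ne h}\lambda_k^2/\bar\lambda_k\le\lambda_hx\le\lambda_h$. So $x\le\Lambda<1/(1+x)$, which completes \eqref{el}. The last two bounds in \eqref{el} give the second inequality of the theorem.

Put $K=x/(1-x)$. Since $C_k=C\bar\lambda_h/\bar\lambda_k$, we have $P=C(\lambda_h+\bar\lambda_hx)$. Therefore
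\begin{equation}\label{e1}
C-P=C\bar\lambda_h(1-x)>0,\qquad P-\lambda_hC=K(C-P).
\end{equation}
The first bound in \eqref{el} is equivalent to $\lambda_hx\le\bar\lambda_h(1-x)$, so also
\begin{equation}\label{e2}
\sum_k\lambda_k(C-C_k)=C\sum_{k\ne h}\frac{\lambda_k(\lambda_h-\lambda_k)}{\bar\lambda_k}\le C\lambda_hx\le C-P .
\end{equation}

\emph{Step 2: an inequality for one slot.} Consider the reduced chain of the given network. Let $W=\sum_kR_k$ and $g=\sum_kg_k$. Let $T=\sum_kA_k$ be the number of arrivals in the slot, and $S$ the indicator of a delivery. With $m=W+g+K$, we claim that in every state
\begin{equation}\label{slot}
\E[(m+T)S\mid R]\le(m+\lambda_h)C .
\end{equation}
It suffices to prove this with $S$ replaced by the indicator $S_1\ge S$ that exactly one user is active.

Fix $R$, and let $B=\{k:R_k>0\}$ and $\lambda_B=\sum_{k\in B}\lambda_k$. We generate the activity of the users in $B$ in two stages, independently of the arrivals. First, each $k\in B$ is \emph{forced} to be active with probability $u_k=(\beta_k-\lambda_k)/\bar\lambda_k$. Then each unforced $k\in B$ is active with probability $\lambda_k$. This gives the correct probability $\beta_k$, and
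\begin{equation}\label{gu}
\lambda_k\bar u_k=g_ku_k .
\end{equation}
Let $J$ be the set of forced users, and put
\[
\Delta(J)=\E[(m+T)S_1\mid R,J]-(m+\lambda_h)C .
\]
We must show that $\E\Delta(J)\le0$. Recall that a user outside $B$ is active exactly when it has an arrival.

If $J=\emptyset$, all users are active independently with probabilities $\lambda_k$. By \eqref{e1},
\begin{align*}
\Delta(\emptyset)&=(m+\lambda_B)P+\sum_{k\notin B}\lambda_kC_k-(m+\lambda_h)C\\
&=\sum_{k\in B}\lambda_k(P-C_k)-(W+g)(C-P).
\end{align*}
This is nonpositive if $B=\emptyset$. If $B\ne\emptyset$, then $W\ge1$, and the last sum is at most $C-P$ by \eqref{e2}, since $P\le C$ and $C_k\le C$. So $\Delta(\emptyset)\le0$ in all cases.

If $J=\{j\}$, then $S_1=1$ exactly when all other users are inactive, and this excludes arrivals outside $B$. Using $C_j\le C$ and $\lambda_j\le\lambda_h$, we get
\[
\Delta(\{j\})=(m+\lambda_B)C_j-(m+\lambda_h)C\le C\sum_{k\in B\setminus\{j\}}\lambda_k .
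\]

If $|J|\ge2$, then $S_1=0$, so $\Delta(J)\le-gC$.

By \eqref{gu}, $\lambda_k\Pr(J=\{j\})=g_k\Pr(J=\{j,k\})$ for distinct $j,k\in B$. Summing over pairs gives
\[
\sum_{j\in B}\Pr(J=\{j\})\Delta(\{j\})\le C\sum_{\substack{j,k\in B\\ j<k}}(g_j+g_k)\Pr(J=\{j,k\})\le gC\Pr(|J|=2).
\]
The terms with $|J|\ge2$ contribute at most $-gC\Pr(|J|\ge2)$. This proves \eqref{slot}.

\emph{Step 3: stationarity.} By Theorem \ref{dec}, the reduced chain has a stationary law, and under it
\[
\Lambda D=\Lambda+\E W+g .
\]
We may assume $\E W<\infty$. As the network is lossless, $W$ changes by $T-S$ in one slot. The increments of $W$ and $W^2$ are integrable, so both have mean zero. The first fact gives $\E S=\Lambda$. Since $T$ is independent of $W$, $\E T^2=\Lambda+2\sigma$ and $S^2=S$, the second gives
\[
\E[(W+T)S]=\Lambda\,\E W+\Lambda+\sigma .
\]
Taking expectations in \eqref{slot} and substituting these two identities yields
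\[
(C-\Lambda)(\E W+g+K)\ge\Lambda+\sigma-\lambda_hC .
\]
By \eqref{Dh}, this says that $D\ge D_h-K/\Lambda$.
\end{proof}

\begin{remark}
Let $\lambda\in\mathcal R$ approach a point with $\Lambda=C(\lambda)$ and at least two positive coordinates. Then $D_h\to\infty$, so the ratio of $D_h$ to the infimum of the mean delay over all stable lossless networks tends to one.
\end{remark}

\section{Numerical Results}\label{num}
The values below are computed from the formulas above, for equal arrival rates and no deletions.

\subsection{Stable throughput region and stability region}
The table compares the total capacity from Theorem \ref{stab} with the value $(1-1/N)^{N-1}$ for ALOHA with identical users \cite{TM}.
\begin{center}
\begin{tabular}{l|ccccc}
$N$&2&3&5&10&$\infty$\\\hline
ALOHA with identical users&0.500&0.444&0.410&0.387&0.368\\
Best RAG network&0.667&0.626&0.600&0.583&0.567
\end{tabular}
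\end{center}
For two identically configured users with triggers only, the stability condition of \cite{DP} reduces to $\Lambda<2\bar s^2\alpha\bar\alpha$. Symmetric triggering therefore lowers the ALOHA threshold, while one-way triggering raises it from $1/2$ to $2/3$.

\subsection{Performance analysis}
For $N=10$, the optimal mean delay in slots lies between the two rows below.
\begin{center}
\begin{tabular}{l|ccc}
$\Lambda$&0.30&0.50&0.57\\\hline
Lower bound of Theorem \ref{delay}&2.0&8.1&59.8\\
Hub network, $D_h$&3.3&9.9&61.9
\end{tabular}
\end{center}

\section{Conclusions and Future Directions}\label{con}
For independent Bernoulli arrivals and any number of users, we found the exact set of rates that a lossless RAG network can carry. We also found the exact stabilizability condition under deletion probabilities $d_k\le\lambda_k$. A single hub attains both. Without deletions it has a product-form stationary law, and the best hub network is within $2.62$ slots of the optimal mean delay.

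Three questions are not settled here. The first is the exact region for batch arrivals, where Appendix \ref{app} leaves a gap. The second is the stability condition when some $d_k$ exceeds $\lambda_k$. The third is the optimization over transmission probabilities alone, with the triggers also prescribed. That problem contains the classical one for ALOHA, for which Theorem \ref{stab} gives only an outer bound.

\appendix
\section{Bounds for batch arrivals}\label{app}
Let the $A_{k,n}$ now take values in $\mathbb Z_+$. They remain independent across users and i.i.d.\ in time, with means $\lambda_k<1$. Put $q_k=\Pr(A_{k,n}>0)\le\lambda_k$.

\begin{theorem}
If $\Lambda<C(\lambda)$, some lossless network is stable. If some lossless network is stable, then $\Lambda\le C(q)$. In particular, for $N$ equal Poisson sources, the supremum of the total rates that a stable lossless network can carry tends to $\Omega$ as $N\to\infty$.
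\end{theorem}

\begin{proof}
The proofs of \eqref{lb} and Lemma \ref{hub} hold unchanged for these arrivals. Lemma \ref{hub} gives the first claim.

For the second, start the network empty. Regard each nonempty arriving batch as one sealed item, and each loose packet as one item. An active user acts on a loose packet if it has one. Otherwise it opens a batch, acts on one of its packets, and leaves the others loose. The size of a batch is drawn when it is opened, as part of $\omega_n$. Packets that are put back or moved are loose. These conventions do not change the law of the activity and delivery processes.

The number of loose packets at each user is a function of the past values of $(X_i,\omega_i)$. Hence the item counts form a generalized system with Bernoulli arrivals of rates $q_k$, and $q_k<\beta_k$ by \eqref{lb}. Packets are delivered at rate $\Lambda$, so Lemma \ref{floor} gives $\Lambda\le\max\{P(q),C(q)\}$, as in \eqref{tq}. If two of the $q_k$ are positive, then $P(q)<\sum_kq_k\le\Lambda$, and the claim follows. Otherwise $C(q)=1>\Lambda$.

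For equal Poisson sources, the two conditions are $\Lambda<(1-\Lambda/N)^{N-1}$ and $\Lambda\le e^{-\Lambda(N-1)/N}$. Both thresholds tend to $\Omega$.
\end{proof}

\end{document}
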